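# Asymptotics of the Optimal Value in an Irregular Mathematical Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask what the additional multipliers in the extremum conditions of Avakov, Arutyunov, and Izmailov measure. A finite-dimensional problem with equality and inequality constraints is considered at a solution with quadratic growth. The restricted critical cone is assumed to be nontrivial, and second-order 2-regularity is assumed in each of its nonzero directions. Let the right-hand sides be perturbed by $\varepsilon u$. For $u$ in an explicit (possibly empty) open cone, the solutions move by a distance of exact order $\varepsilon^{1/3}$, and the optimal value changes by $b(u)\varepsilon^{2/3}+o(\varepsilon^{2/3})$. The gradient of $b$ exists almost everywhere in this cone and is an additional multiplier. If there is no ordinary Lagrange multiplier, then, for almost every $u$, the change of the optimal value is asymptotic to a nonzero multiple of either $\varepsilon^{1/2}$ or $\varepsilon^{2/3}$.

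## 1. INTRODUCTION

Let $X=\mathbb R^n$ and $Z=\mathbb R^l\times\mathbb R^m$. The subject of this paper is the family of problems

$$f(x)\to\min,\qquad x\in D(u),\tag{1.1}$$

$$D(u)=\{x\in X\mid F(x)+u^F=0,\ g(x)+u^g\le 0\},\tag{1.2}$$

with a small parameter $u=(u^F,u^g)\in Z$. Let $x_*$ be a strict local solution for $u=0$. We assume that $f$ is twice, and $F$ and $g$ are three times, Fréchet differentiable at $x_*$. After a translation and the removal of inactive constraints, we have $x_*=0$, $f(0)=0$, and $g(0)=0$. With $\Phi=(F,g)$ and $K=\{0\}\times\mathbb R^m_-$, the constraints take the form $\Phi(x)+u\in K$. Fix a sufficiently small $\rho>0$, put

$$v(u)=\inf\{f(x)\mid x\in D(u),\ \|x\|\le\rho\},$$

and let $\operatorname{Sol}(u)$ be the set of points at which this infimum is attained.

A Lagrange multiplier at $x_*$ is a vector $\nu\in K^\circ=\mathbb R^l\times\mathbb R^m_+$ such that $f'(0)+\Phi'(0)^*\nu=0$. In regular problems, multipliers are also the prices of the constraints: they govern the first-order behavior of $v$ (see [1]).

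Without the Mangasarian–Fromovitz constraint qualification (MFCQ), there may be no Lagrange multiplier. For this situation, Avakov, Arutyunov, and Izmailov [2], continuing [3], used the generalized Lagrangian

$$L_2(x,h,\nu^1,\nu^2)=f(x)+\langle\nu^1,\Phi(x)\rangle+\langle\nu^2,\Phi'(x)h\rangle$$

(see also [4]). Here $h$ belongs to a restricted critical cone $C_2$. They proved that, under a condition called second-order 2-regularity in the direction $h$, there exists $\nu=(\nu^1,\nu^2)\in K^\circ\times K^\circ$ such that

$$\frac{\partial L_2}{\partial x}(0,h,\nu^1,\nu^2)=0,\qquad \Phi'(0)^*\nu^2=0,\tag{1.3}$$

$$\kappa(h,\nu):=\frac{\partial^2L_2}{\partial x^2}\Bigl(0,h,\nu^1,\tfrac13\nu^2\Bigr)[h,h]\ge0.\tag{1.4}$$

Is the additional multiplier $\nu^2$ the price of anything? It is divided by $\tau$ when $h$ is multiplied by $\tau$, so it cannot simply be a derivative of $v$ at zero.

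We answer this question assuming that $f$ grows quadratically on $D(0)$, that $C_2\ne\{0\}$, and that second-order 2-regularity holds in all nonzero directions of $C_2$. The multipliers need not be unique or bounded. We describe an open cone $\Omega\subset Z$ such that

$$v(\varepsilon u)=b(u)\,\varepsilon^{2/3}+o(\varepsilon^{2/3})\qquad\forall\,u\in\Omega$$

(Theorem 3). For almost every $u\in\Omega$, each limit point $h$ of the solutions divided by $\varepsilon^{1/3}$ has multipliers (1.3) with

$$b'(u)=\nu^2,\qquad b(u)=\tfrac32\,\kappa(h,\nu)$$

(Theorem 4). Thus $\nu^2$ is a price on the scale $\varepsilon^{2/3}$, and the expression in (1.4), including its factor $1/3$, gives the coefficient of the expansion.

If, in addition, there is no Lagrange multiplier, then for almost every $u\in Z$ the order of $v(\varepsilon u)$ is exactly $\varepsilon^{1/2}$ or exactly $\varepsilon^{2/3}$ (Theorem 5). If, moreover, $F'(0)$ is surjective, then every strict tightening of the inequalities gives the order $\varepsilon^{2/3}$ (Corollary 3). Exceptional directions can have other exponents, such as $3/5$.

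Expansions of $v$ beyond the MFCQ are usually obtained under Gollan's directional regularity condition [5, 6; 1, Ch. 4]. That condition fails for every $u\in\Omega$. For irregular equality constraints, Arutyunov and Izmailov [7] obtained bounds on the optimal value and described the asymptotic behavior of solutions. The square-root case of Theorem 5 is of the type familiar from [1, 7]; the cone $\Omega$, however, is empty when there are no inequality constraints. Hölder estimates under weakened constraint qualifications are proved in [8, 9] by combining sufficient optimality conditions with distance estimates. From quadratic growth and a square-root distance estimate, an argument of this kind gives the bound $O(\|u\|^{1/4})$ for solutions; under our assumptions, Theorem 2 gives the sharp bound $O(\|u\|^{1/3})$.

The elementary balance between $t^2$ and $\varepsilon/t$, which produces the cube root, is not new. It occurs in examples of regularized complementarity constraints (cf. [10]) and in the quadratic regularization of asymptotically conic problems [11]. We are not aware of an earlier general expansion of order $2/3$ for problem (1.1), (1.2), or of its connection with (1.3) and (1.4).

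All norms are Euclidean unless indicated otherwise. The symbols $\operatorname{int}$, $\operatorname{ri}$, and $\operatorname{cl}$ stand for the interior, relative interior, and closure, and $\operatorname{im}$ for the range of an operator. We write $\alpha\asymp\beta$ if $\alpha/\beta$ stays between two positive constants. The parameters $\varepsilon$, $t$, $\varepsilon_k$, and $t_k$ are positive and tend to zero.

## 2. AUXILIARY RESULTS

Put $\ell=f'(0)$, $A=\Phi'(0)$, $B=\Phi''(0)$, and

$$q(h)=\tfrac12f''(0)[h,h],\qquad Q(h)=\tfrac12B[h,h],\qquad \Gamma(h)=\tfrac16\Phi'''(0)[h,h,h].$$

The polyhedron $W(z)=\{w\in X\mid Aw+z\in K\}$ is nonempty exactly when $z$ belongs to the polyhedral cone $M=K+\operatorname{im}A$. In this notation, the cones of [2, (3.1), (4.6), (5.14), (5.2)] are

$$H_1=W(0),\qquad H_2=\{h\in H_1\mid Q(h)\in M\},$$

$$C=\{h\in H_1\mid\langle\ell,h\rangle\le0\},\qquad C_2=C\cap H_2.$$

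We use Hoffman's lemma [12]: for a linear operator $T$ and a polyhedral cone $P$, there is a $\gamma>0$ such that the distance from any $w$ to the set $\{w'\mid Tw'+z\in P\}$ is at most $\gamma\operatorname{dist}(Tw+z,P)$, for every $z$ for which this set is nonempty.

We also use the following facts from [13, Ch. 2]. Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A semialgebraic set with empty interior is nowhere dense and has measure zero; this applies to $(\operatorname{cl}S)\setminus S$ for any semialgebraic $S$. A semialgebraic function on an open set is continuously differentiable outside a closed nowhere dense semialgebraic set. Finally, every point in the closure of a semialgebraic set is the limit of a continuous curve lying in this set (the curve selection lemma).

**Lemma 1.** *There is an $N>0$ such that, for any $z\in M$, each $x\in W(z)$ can be written as $x=\eta+\zeta$, where $\eta\in H_1$, $\zeta\in W(z)$, and $\|\zeta\|\le N\|z\|$.*

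**Proof.** It suffices to consider $z$ in one closed orthant $O$ of $Z$. The cone $\{(x,z)\mid z\in O,\ Ax+z\in K\}$ has finitely many generators $(x_i,z_i)$. Write $(x,z)=\sum\alpha_i(x_i,z_i)$ with $\alpha_i\ge0$, and put

$$\eta=\sum_{z_i=0}\alpha_ix_i,\qquad\zeta=\sum_{z_i\ne0}\alpha_ix_i.$$

Then $\eta\in H_1$ and $\zeta\in W(z)$. Since all $z_i$ lie in $O$, we have $\|z\|_1=\sum\alpha_i\|z_i\|_1$, which bounds the coefficients in $\zeta$. The lemma is proved.

**Lemma 2.** *Let $x\in D(u)$ and $\sigma=\|x\|+\|u\|^{1/2}$. Then there is an $\eta\in H_1$ such that, uniformly as $\sigma\to0$,*

$$\|x-\eta\|=O(\sigma^2),\qquad f(x)=\langle\ell,\eta\rangle+O(\sigma^2),\qquad\operatorname{dist}(Q(\eta)+u,M)=O(\sigma^3).$$

**Proof.** Put $z=\Phi(x)-Ax+u$. Then $x\in W(z)$, $z\in M$, and $z=Q(x)+u+O(\sigma^3)=O(\sigma^2)$. Lemma 1 gives an $\eta$ satisfying the first relation, which implies the second. The third follows from $Q(x)-Q(\eta)=O(\sigma^3)$. The lemma is proved.

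## 3. SECOND-ORDER 2-REGULARITY AND PERTURBED FEASIBLE SETS

Fix $h\in H_2$. Let $S_2(h)$ be the set of $x$ such that $F'(0)x+F''(0)[h,h]=0$ and $\langle g_i'(0),x\rangle+g_i''(0)[h,h]\le0$ for all $i$ with $\langle g_i'(0),h\rangle=0$. Define an affine mapping $T=(T_F,T_g)\colon X\times X\to Z$ by

$$T(x^1,x^2)=Ax^1+3B[h,x^2]+6\Gamma(h).$$

**Definition 1** [2, Definition 2]. The constraints are *second-order 2-regular in the direction $h$* if $0\in\operatorname{int}T_F(X\times S_2(h))$ and some $\bar p\in X\times S_2(h)$ satisfies $T_F(\bar p)=0$ and $T_g(\bar p)<0$.

We introduce a parameter into the linear program that underlies the proof of [2, Theorem 4]:

$$\varphi(h,u)=\inf\bigl\{\langle\ell,w\rangle+q(h)\bigm| w\in W(Q(h)),\ B[h,w]+\Gamma(h)+u\in M\bigr\}.\tag{3.1}$$

Let $R(h)$ be the polyhedron of those $u$ for which this program is feasible. The substitution $w\mapsto\tau^2w$ shows that

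$$R(\tau h)=\tau^3R(h),\qquad\varphi(\tau h,\tau^3u)=\tau^2\varphi(h,u)\qquad\forall\,\tau>0.\tag{3.2}$$

**Lemma 3.** *A vector $u$ belongs to $R(h)$ if and only if there is a $w$ with*

$$2w\in S_2(h),\qquad B[h,w]+\Gamma(h)+u\in M.\tag{3.3}$$

*Second-order 2-regularity in the direction $h$ is equivalent to $0\in\operatorname{int}R(h)$.*

**Proof.** Clearly, $2W(Q(h))\subset S_2(h)$. Conversely, let $w$ satisfy (3.3). Then $w+\alpha h\in W(Q(h))$ for large $\alpha>0$. Since $B[h,h]\in M$, this point is feasible in (3.1). This proves the first assertion. Equivalently, $u\in R(h)$ means that $T(p)+6u\in K$ for some $p\in X\times S_2(h)$.

Suppose that $0\in\operatorname{int}R(h)$. Small vectors $(u^F,0)$ give the first requirement of Definition 1, and a small vector $(0,u^g)$ with $u^g>0$ gives the second.

Now let Definition 1 hold. There is a polytope $P\subset X\times S_2(h)$ with $0\in\operatorname{int}T_F(P)$. For small $s>0$, the mapping $T_g$ is uniformly negative on $(1-s)\bar p+sP$, while $T_F$ maps this set onto a neighborhood of zero. Hence $0\in\operatorname{int}R(h)$. The lemma is proved.

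Denote by $\Lambda(h)$ the set of $\nu\in K^\circ\times K^\circ$ satisfying (1.3), that is,

$$\ell+A^*\nu^1+(B[h])^*\nu^2=0,\qquad A^*\nu^2=0.$$

Note that $\frac12\kappa(h,\nu)=q(h)+\langle\nu^1,Q(h)\rangle+\langle\nu^2,\Gamma(h)\rangle$.

**Lemma 4.** *If $\varphi(h,0)$ is finite, then $\Lambda(h)\ne\varnothing$ and*

$$\varphi(h,u)=\sup_{\nu\in\Lambda(h)}\bigl\{\tfrac12\kappa(h,\nu)+\langle\nu^2,u\rangle\bigr\}\qquad\forall\,u\in Z.\tag{3.4}$$

*Every subgradient of $\varphi(h,\cdot)$ at a point $u\in R(h)$ equals $\nu^2$ for some $\nu$ attaining this supremum.*

**Proof.** Write the last constraint in (3.1) as $A\omega+B[h,w]+\Gamma(h)+u\in K$ with a free variable $\omega$. The dual linear program is the right-hand side of (3.4). Its feasible set does not depend on $u$ and is nonempty because $\varphi(h,0)$ is finite. The duality theorem gives (3.4).

The function $\chi(p)=\inf\{-\frac12\kappa(h,\nu)\mid\nu\in\Lambda(h),\ \nu^2=p\}$ is polyhedral and bounded below, and the infimum is attained when finite. By (3.4), $\chi$ and $\varphi(h,\cdot)$ are conjugate to each other. Thus a subgradient $p$ at $u$ satisfies $\varphi(h,u)=\langle p,u\rangle-\chi(p)$, as required. The lemma is proved.

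The next lemma is a perturbed version of the construction in [2, Theorem 2]. It allows the direction to vary, with no restriction on its rate of convergence.

**Lemma 5.** *Let $t_k\to0$, $\xi_k\to h$, $r_k\to r$, and $u_k\to u$, where*

$$\xi_k\in H_1,\qquad Q(\xi_k)+t_kr_k\in M,\qquad u-r\in\operatorname{int}R(h).$$

*Then, for any real $d>\varphi(h,u-r)$ and all large $k$, there are points $x_k\in D(t_k^3u_k)$ such that*

$$x_k=t_k\xi_k+O(t_k^2),\qquad f(x_k)\le t_k\langle\ell,\xi_k\rangle+d\,t_k^2.$$

**Proof.** Put $z_0=u-r$. Choose a feasible point $w_0$ of (3.1) for the parameter $z_0$ with objective value less than $d$. Take a simplex in $R(h)$ containing $z_0$ in its interior, and choose a feasible point for each vertex. Shrink the simplex towards $z_0$, and these points towards $w_0$, in the same ratio. Affine interpolation then gives a simplex $\Delta$ with $z_0\in\operatorname{int}\Delta$ and affine mappings $w,\omega\colon\Delta\to X$ such that, on $\Delta$,

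$$w(z)\in W(Q(h)),\qquad A\omega(z)+B[h,w(z)]+\Gamma(h)+z\in K,\qquad\langle\ell,w(z)\rangle+q(h)<d.$$

Let $w_k(z)$ be the projection of $w(z)$ onto the nonempty polyhedron $W(Q(\xi_k)+t_kr_k)$. The mappings $w_k$ are continuous and, by Hoffman's lemma, converge to $w$ uniformly. Put $x_k(z)=t_k\xi_k+t_k^2w_k(z)+t_k^3\omega(z)$. Taylor's formula gives

$$\begin{aligned}\Phi(x_k(z))+t_k^3u_k={}&t_kA\xi_k+t_k^2\bigl(Aw_k(z)+Q(\xi_k)+t_kr_k\bigr)\\&+t_k^3\bigl(A\omega(z)+B[h,w(z)]+\Gamma(h)+z\bigr)+t_k^3\bigl(u_k-r_k+e_k(z)-z\bigr),\end{aligned}$$

where the $e_k$ are continuous and tend to zero uniformly on $\Delta$. The first three terms belong to $K$. For large $k$, the mapping $z\mapsto u_k-r_k+e_k(z)$ takes $\Delta$ into itself and has a fixed point $z_k$ by Brouwer's theorem. Hence $x_k=x_k(z_k)\in D(t_k^3u_k)$. Finally,

$$f(x_k)=t_k\langle\ell,\xi_k\rangle+t_k^2\bigl(\langle\ell,w(z_k)\rangle+q(h)+o(1)\bigr).$$

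The lemma is proved.

Definition 1 can now be stated entirely in terms of perturbations.

**Theorem 1.** *The constraints are second-order 2-regular in a direction $h\in H_2$ if and only if*

$$\operatorname{dist}\bigl(th,D(t^3u)\bigr)=O(t^2)\tag{3.5}$$

*for each $u$ in some neighborhood of zero.*

**Proof.** For $u\in\operatorname{int}R(h)$, estimate (3.5) follows from Lemma 5 with $\xi_k=h$ and $r_k=0$. By Lemma 3, it remains to show that (3.5) implies $u\in R(h)$.

Choose points $t_kh+t_k^2w_k\in D(t_k^3u)$ with $w_k\to w$. Then

$$t_kAh+t_k^2(Aw_k+Q(h))+t_k^3\bigl(B[h,w]+\Gamma(h)+u+o(1)\bigr)\in K.$$

The components in which $Ah$ vanishes show that $2w\in S_2(h)$. Discarding the terms in $\operatorname{im}A$, we see that $B[h,w]+\Gamma(h)+u$ belongs to the closed cone $M-\mathbb R_+Q(h)$. Therefore $w+\alpha h$ satisfies (3.3) for some $\alpha\ge0$. The theorem is proved.

## 4. ESTIMATES FOR THE OPTIMAL VALUE AND SOLUTIONS

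From now on, we make two assumptions.

**(A1)** There is a $c>0$ such that $f(x)\ge c\|x\|^2$ for all $x\in D(0)$ with $\|x\|\le\rho$.

**(A2)** $C_2\ne\{0\}$, and the constraints are second-order 2-regular in every direction $h\in C_2\setminus\{0\}$.

By [2, Section 3], the regularity required in (A2) is weaker than 2-regularity in the same directions. Applying Lemma 5 with $\xi_k=h$ and $r_k=u_k=0$, and using (A1), we obtain

$$\langle\ell,h\rangle=0,\qquad c\|h\|^2\le\varphi(h,0)<+\infty\qquad\forall\,h\in C_2\setminus\{0\}.\tag{4.1}$$

In particular, Lemma 4 applies to all these $h$.

Solutions of the perturbed problems need not follow parabolas (see Example 2). To take this into account, we introduce the semialgebraic sets

$$\widetilde E=\{(t,\xi,r,a)\mid t>0,\ \xi\in H_1,\ Q(\xi)+tr\in M,\ \langle\ell,\xi\rangle\le ta\},$$

$$E=\{(h,r,a)\in X\times Z\times\mathbb R\mid h\ne0,\ (0,h,r,a)\in\operatorname{cl}\widetilde E\}.$$

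They depend only on $\ell$, $A$, and $B$. If $(h,r,a)\in E$, then $h\in C_2$. Conversely, $(h,0,0)\in E$ for every $h\in C_2\setminus\{0\}$. The substitutions $t\mapsto t/\tau$ and $(t,\xi)\mapsto(\tau^2t,\tau\xi)$ show that

$$(h,r,a)\in E\quad\Longrightarrow\quad(h,\tau r,\tau a)\in E,\quad(\tau h,r,a/\tau)\in E\qquad\forall\,\tau>0.\tag{4.2}$$

**Lemma 6.** *Let* (A1) *and* (A2) *hold, and let $t_k\to0$ and $u_k\to u$.*

(a) *For any $(h,r,a)\in E$,*

$$\limsup_{k\to\infty}t_k^{-2}v(t_k^3u_k)\le a+\varphi(h,u-r),\qquad a+\varphi(h,-r)\ge c\|h\|^2.$$

(b) *Suppose that $x_k\in D(t_k^3u_k)$, $x_k/t_k\to h\ne0$, and $\limsup t_k^{-2}f(x_k)\le d\in\mathbb R$. Then there are $r$ and $a$ such that $(h,r,a)\in E$ and $a+\varphi(h,u-r)\le d$.*

**Proof.** (a) We may assume that $z=u-r\in R(h)$. The point $z$ may lie on the boundary of $R(h)$, so we first lengthen $h$. Let $\tau>1$. Since $0\in\operatorname{int}R(h)$, convexity and (3.2) give $z\in\operatorname{int}R(\tau h)$ and

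$$\varphi(\tau h,z)=\tau^2\varphi(h,\tau^{-3}z)\le\tau^{-1}\varphi(h,z)+(\tau^2-\tau^{-1})\varphi(h,0).$$

By (4.2) and the curve selection lemma, some continuous curve in $\widetilde E$ tends to $(0,\tau h,r,a/\tau)$. On every terminal part of this curve, the first coordinate takes all sufficiently small positive values. Hence, for the given sequence $t_k$ and large $k$, there are points $(t_k,\xi_k,r_k,a_k)\in\widetilde E$ converging to $(0,\tau h,r,a/\tau)$.

For any $\delta>0$, Lemma 5 now gives points $x_k\in D(t_k^3u_k)$ with $x_k/t_k\to\tau h$ and

$$\limsup t_k^{-2}f(x_k)\le\tau^{-1}\bigl(a+\varphi(h,z)\bigr)+(\tau^2-\tau^{-1})\varphi(h,0)+\delta.$$

Letting $\delta\to0$ and $\tau\to1$, we obtain the first inequality. For the second, take $u_k=0$; the left-hand side is then at least $c\tau^2\|h\|^2$ by (A1).

(b) Apply Lemma 1 to $x_k$ and $z_k=\Phi(x_k)-Ax_k+t_k^3u_k=O(t_k^2)$. We get

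$$x_k=t_k\xi_k+t_k^2w_k,\qquad\xi_k\in H_1,\qquad w_k\in W(z_k/t_k^2),$$

where the $w_k$ are bounded. Thus $\xi_k\to h$, and we may assume that $w_k\to w$. By Taylor's formula,

$$z_k/t_k^2=Q(\xi_k)+t_kr_k,\qquad r_k\to r:=B[h,w]+\Gamma(h)+u.$$

Therefore $Q(\xi_k)+t_kr_k\in M$ and $w\in W(Q(h))$. The point $w$ is feasible in (3.1) for the parameter $u-r$, so the number $d_0=\langle\ell,w\rangle+q(h)$ is at least $\varphi(h,u-r)$.

We also have $f(x_k)=t_k\langle\ell,\xi_k\rangle+t_k^2(d_0+o(1))$. Put $a=d-d_0$ and $a_k=\max\{a,\langle\ell,\xi_k\rangle/t_k\}$. Then $a_k\to a$ and $(t_k,\xi_k,r_k,a_k)\in\widetilde E$, whence $(h,r,a)\in E$. The lemma is proved.

**Theorem 2.** *Let* (A1) *and* (A2) *hold. Then there is an $N>0$ such that, for all sufficiently small $u$, the set $\operatorname{Sol}(u)$ is nonempty and each $x\in\operatorname{Sol}(u)$ satisfies*

$$\|x\|\le N\|u\|^{1/3},\qquad-N\|u\|^{1/2}\le v(u)\le N\|u\|^{2/3},\tag{4.3}$$

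$$v(u)\ge-N\bigl(\|x\|^2+\|u\|/\|x\|\bigr)\quad\text{if }x\ne0.\tag{4.4}$$

**Proof.** The case $u=0$ is trivial. It suffices to show that any sequence of nonzero $u_k\to0$, with any choice of solutions, has a subsequence along which the estimate in question holds with some constant. We pass to subsequences without further mention.

Take $h\in C_2\setminus\{0\}$ and $\theta>0$ such that the closed ball of radius $\theta$ about zero lies in $\operatorname{int}R(h)$. Put $t_k=(\|u_k\|/\theta)^{1/3}$. Lemma 5, applied with $\xi_k=h$, $r_k=0$, and the parameters $u_k/t_k^3$, gives $v(u_k)\le O(t_k^2)$. This is the upper bound in (4.3). By compactness, solutions $x_k\in\operatorname{Sol}(u_k)$ exist, and (A1) implies that $x_k\to0$.

In the rest of the proof, $t_k=\|x_k\|>0$ and $x_k/t_k\to h$. If the first estimate in (4.3) fails, then $u_k/t_k^3\to0$ and $\limsup t_k^{-2}f(x_k)\le0$. Lemma 6(b) gives $(h,r,a)\in E$ with $a+\varphi(h,-r)\le0$. This contradicts Lemma 6(a).

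We turn to (4.4). It is immediate if $f(x_k)\ge0$. It is also immediate if $\|u_k\|/t_k^2$ is bounded away from zero, because $f(x_k)=O(t_k)$. So let $f(x_k)<0$ and $s_k:=t_k+\|u_k\|/t_k^2\to0$. By Lemma 2, there are $\xi_k\in H_1$ and $e_k\in Z$ such that

$$\xi_k\to h,\qquad f(x_k)=t_k\langle\ell,\xi_k\rangle+O(t_k^2),\qquad Q(\xi_k)+e_k\in M,\qquad e_k=O(s_k).$$

Hence $h\in C_2\setminus\{0\}$. Choose $\theta$ for this $h$ as above. Put $t_k'=\gamma s_k$, where the constant $\gamma$ is so large that $r_k=e_k/t_k'$ satisfies $\|r_k\|\le\theta$. Lemma 5, applied with $t_k'$, $\xi_k$, $r_k$, and zero perturbation, gives a constant $d$ and points $x_k'\in D(0)$ such that

$$0\le f(x_k')\le t_k'\langle\ell,\xi_k\rangle+d\,(t_k')^2.$$

Thus $\langle\ell,\xi_k\rangle\ge-O(s_k)$ and $f(x_k)\ge-O(t_ks_k)$, which is (4.4).

The lower bound in (4.3) follows from $f(x)=O(\|x\|)$ if $\|x\|\le\|u\|^{1/2}$. Otherwise it follows from (4.4) and the first estimate in (4.3). The theorem is proved.

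## 5. ASYMPTOTICS OF ORDER 2/3 AND THE GENERALIZED MULTIPLIERS

Define the semialgebraic cones

$$\Sigma=\{u\in Z\mid\exists\,h\in C\text{ such that }Q(h)+u\in M\},\qquad\Omega=Z\setminus\operatorname{cl}\Sigma,$$

and the function

$$b(u)=\inf\{a+\varphi(h,u-r)\mid(h,r,a)\in E\},\qquad u\in Z.\tag{5.1}$$

Gollan's condition in a direction $u$ implies that $u\in M\subset\Sigma$, so it fails on $\Omega$. Under the MFCQ, we have $M=Z$ and $\Omega=\varnothing$.

The cone $\Omega$ is also empty if there are no inequality constraints. In that case (A2) gives $\operatorname{im}A+B[h,\ker A]=Z$ for some $h\in H_2$ (see [2, Section 3]). The mapping $(\xi,w)\mapsto Aw+Q(\xi)$ on $\ker A\times X$ then has a regular zero, and its image, being a cone, is all of $Z$. It remains to note that $Q$ is even and that one of the vectors $\pm\xi$ lies in $C$.

**Theorem 3.** *Let* (A1) *and* (A2) *hold. Then, on $\Omega$, the function $b$ is finite, continuous, semialgebraic, and positively homogeneous of degree $2/3$, and*

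$$v(\varepsilon u)=b(u)\,\varepsilon^{2/3}+o(\varepsilon^{2/3})\tag{5.2}$$

*uniformly on compact subsets of $\Omega$.*

*If $u\in\Omega$ and $x_\varepsilon\in\operatorname{Sol}(\varepsilon u)$, then $\|x_\varepsilon\|\asymp\varepsilon^{1/3}$. Every limit point $h$ of $\varepsilon^{-1/3}x_\varepsilon$ belongs to $C_2\setminus\{0\}$, and the infimum in* (5.1) *is attained at a triple with this $h$.*

**Proof.** Let $t_k\to0$, $u_k\to u\in\Omega$, and $x_k\in\operatorname{Sol}(t_k^3u_k)$. By Theorem 2, $x_k=O(t_k)$ and $f(x_k)\le O(t_k^2)$.

Suppose that $x_k=o(t_k)$ along a subsequence. Lemma 2 gives $\eta_k\in H_1$ with

$$\eta_k=o(t_k),\qquad\langle\ell,\eta_k\rangle\le O(t_k^2),\qquad\operatorname{dist}(Q(\eta_k)+t_k^3u_k,M)=o(t_k^3).$$

By Hoffman's lemma, there are $h_k\in C$ with $h_k-\eta_k=O(t_k^2)$. Then $Q(h_k)-Q(\eta_k)=o(t_k^3)$, and so $t_k^3(u_k+o(1))\in\Sigma$. Since $\Sigma$ is a cone, $u\in\operatorname{cl}\Sigma$, a contradiction. Thus $\|x_k\|\asymp t_k$.

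By (4.3) and (4.4), the numbers $t_k^{-2}v(t_k^3u_k)$ are bounded. Consider any subsequence along which they converge to some $d$ and $x_k/t_k$ converges to some $h$. Then $h\ne0$, and Lemma 6(b) gives $(h,r,a)\in E$ with

$$b(u)\le a+\varphi(h,u-r)\le d.$$

Lemma 6(a) gives $d\le b(u)$. Hence $b(u)$ is finite, the infimum is attained as stated, and $t_k^{-2}v(t_k^3u_k)\to b(u)$.

Since this convergence holds for all sequences $t_k\to0$ and $u_k\to u$, the limit is continuous and the convergence is locally uniform. Homogeneity follows from (5.2), and semialgebraicity from (5.1). The theorem is proved.

In particular, $b$ is continuously differentiable on an open dense subset of $\Omega$ of full measure. The following theorem answers the question posed in the Introduction.

**Theorem 4.** *Let* (A1) *and* (A2) *hold, and let $b$ be differentiable at $u\in\Omega$. Let $h$ be any limit point of $\varepsilon^{-1/3}x_\varepsilon$, where $x_\varepsilon\in\operatorname{Sol}(\varepsilon u)$.*

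*Then there is a $\nu\in\Lambda(h)$ such that*

$$b'(u)=\nu^2,\qquad\kappa(h,\nu)=\langle\nu^2,u\rangle=\tfrac23\,b(u).\tag{5.3}$$

*This $\nu$ maximizes $\kappa(h,\cdot)$ among the elements of $\Lambda(h)$ with the same second component.*

**Proof.** Put $p=b'(u)$. By Theorem 3, $b(u)=a+\varphi(h,u-r)$ for some $(h,r,a)\in E$. For $u'$ near $u$, definition (5.1) gives

$$\varphi(h,u'-r)-\varphi(h,u-r)\ge b(u')-b(u)=\langle p,u'-u\rangle+o(\|u'-u\|).$$

Since $\varphi(h,\cdot)$ is convex, $p$ is its subgradient at $u-r$. By Lemma 4, there is a $\nu\in\Lambda(h)$ with $\nu^2=p$ and

$$\varphi(h,u-r)=\tfrac12\kappa(h,\nu)+\langle p,u-r\rangle.\tag{5.4}$$

Comparison with (3.4) proves the last assertion of the theorem.

Next, (4.2) gives $b(u+(\tau-1)r)\le\tau a+\varphi(h,u-r)$ for all $\tau>0$, with equality at $\tau=1$. Differentiating at $\tau=1$, we find that $a=\langle p,r\rangle$. Together with (5.4), this yields

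$$b(u)=\tfrac12\kappa(h,\nu)+\langle p,u\rangle.$$

Euler's identity gives $\langle p,u\rangle=\frac23b(u)$, and (5.3) follows. The theorem is proved.

When $\nu^2$ is determined by $h$, the set $E$ can be eliminated from the answer.

**Corollary 1.** *Let* (A1) *and* (A2) *hold. Suppose that, for each $h\in C_2\setminus\{0\}$, all elements of $\Lambda(h)$ have the same second component $\nu^2(h)$, and put $\kappa(h)=\max_{\nu\in\Lambda(h)}\kappa(h,\nu)$. Then, for every $u\in\Omega$,*

$$b(u)=\frac32\Bigl(\inf_{h\in C_2,\ \|h\|=1}\kappa(h)^{1/2}\langle\nu^2(h),u\rangle\Bigr)^{2/3},\tag{5.5}$$

*and the infimum is positive.*

**Proof.** By (3.4) and (4.1), $\kappa(h)=2\varphi(h,0)>0$. Moreover, $\kappa(\tau h)=\tau^2\kappa(h)$ and $\nu^2(\tau h)=\nu^2(h)/\tau$, so the expression under the infimum does not depend on the length of $h$. Denote the infimum by $\mu(u)$.

Let $b$ be differentiable at $u$. Then $b(u)>0$ by Theorem 4. Since $(\tau h,0,0)\in E$, we have

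$$b(u)\le\tfrac12\tau^2\kappa(h)+\tau^{-1}\langle\nu^2(h),u\rangle\qquad\forall\,\tau>0,\quad\forall\,h\in C_2\setminus\{0\}.$$

This forces $\langle\nu^2(h),u\rangle>0$. Minimizing over $\tau$ gives $b(u)\le\frac32\kappa(h)^{1/3}\langle\nu^2(h),u\rangle^{2/3}$, and (5.3) gives equality for some $h$. Thus (5.5) holds, with $\mu>0$, on a dense subset of $\Omega$.

The function $\mu$ is concave, and each point of $\Omega$ is interior to a simplex with vertices in this dense subset. Hence $\mu$ is positive and continuous on $\Omega$, and (5.5) extends by continuity. The corollary is proved.

The vector $\nu^2$ in (5.3) is also a limit of rescaled ordinary multipliers.

**Corollary 2.** *Let* (A1) *and* (A2) *hold, and let $b$ be continuously differentiable near $u\in\Omega$. Then there are $u_\varepsilon\to u$ and vectors $\nu_\varepsilon$ such that $\varepsilon^{1/3}\nu_\varepsilon\to b'(u)$ and, for small $\varepsilon$, $\nu_\varepsilon$ is a Lagrange multiplier of the perturbed problem at every point of $\operatorname{Sol}(\varepsilon u_\varepsilon)$.*

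**Proof.** We use the standard device for approximating a gradient under uniform convergence. Put $\beta(z)=b(z)-\|z-u\|^2$. The lower semicontinuous function $\varepsilon^{-2/3}v(\varepsilon z)-\beta(z)$ attains its minimum over a small closed ball about $u$ at some point $u_\varepsilon$. By Theorem 3, $u_\varepsilon\to u$.

Let $x_\varepsilon\in\operatorname{Sol}(\varepsilon u_\varepsilon)$ and $y_\varepsilon=\Phi(x_\varepsilon)+\varepsilon u_\varepsilon$. We have $f(x)\ge v(y-\Phi(x))$ for $y\in K$ and $\|x\|\le\rho$. Hence, for small $\varepsilon$, the pair $(x_\varepsilon,y_\varepsilon)$ is a local minimizer of

$$f(x)-\varepsilon^{2/3}\beta\bigl((y-\Phi(x))/\varepsilon\bigr)$$

on $X\times K$. For $\nu_\varepsilon=\varepsilon^{-1/3}\beta'(u_\varepsilon)$, the first-order conditions state that $f'(x_\varepsilon)+\Phi'(x_\varepsilon)^*\nu_\varepsilon=0$ and that $\nu_\varepsilon$ is normal to $K$ at $y_\varepsilon$. The corollary is proved.

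**Example 1.** Let $X=\mathbb R^2$, $f(x)=\frac12x_1^2+x_2$, $F(x)=x_1x_2$, and $g(x)=-x_1-x_2$. Then $D(0)$ is the complementarity set (cf. [10]). Here $C_2=\{(h_1,0)\mid h_1\ge0\}$ and $\Omega=\{u\mid u_1<0\}$. Conditions (A1) and (A2) hold, with $R(h)=Z$, and there is no Lagrange multiplier.

We find $\nu^2(h)=(-1/h_1,0)$ and $\kappa(h)=h_1^2$, so (5.5) gives $b(u)=\frac32|u_1|^{2/3}$. Indeed, for $u=(-1,0)$ the solution is $(\varepsilon^{1/3},\varepsilon^{2/3})$. For $u=(1,0)$, we have $v(\varepsilon u)\sim-\varepsilon^{1/2}$. Thus all three exponents in (4.3) are sharp.

Taking $r=0$ and $a=0$ in (5.1), we always have

$$b(u)\le\inf_{h\in C_2\setminus\{0\}}\ \sup_{\nu\in\Lambda(h)}\bigl\{\tfrac12\kappa(h,\nu)+\langle\nu^2,u\rangle\bigr\}.\tag{5.6}$$

If $\nu^2$ is not unique, this inequality can be strict. We show this by homogenizing an example of Gauvin and Tolle [14].

**Example 2.** Let $X=\mathbb R^3$, $f(x)=\frac12x_1^2+x_2$, and

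$$g(x)=(x_3^2-x_1x_2,\ -x_3^2-x_1x_2,\ -x_1-x_2),$$

with no equality constraints. Conditions (A1) and (A2) hold, and $C_2$ is the ray spanned by $(1,0,0)$. On this ray, $\varphi(h,u)=\frac12h_1^2+\max\{u_1,u_2\}/h_1$. Since $h_1h_2\le0$ on $C$, we have $u_1+u_2\le0$ on $\Sigma$. Hence $u=(0,1,0)\in\Omega$, and for this $u$ the right-hand side of (5.6) equals $3/2$.

The first two perturbed constraints read $x_1x_2\ge\max\{x_3^2,\varepsilon-x_3^2\}$. The solutions therefore have $x_3^2=\varepsilon/2$, and $b(u)=\frac32\cdot2^{-2/3}$. Theorem 4 holds with $h_1=2^{-1/3}$ and $\nu^2=(1,1,0)/(2h_1)$.

## 6. ASYMPTOTICS IN ALMOST ALL DIRECTIONS

It remains to consider the cone $\Sigma$. For $u\in\Sigma$, put

$$\psi(u)=\inf\{\langle\ell,h\rangle\mid h\in C,\ Q(h)+u\in M\}.\tag{6.1}$$

The next lemma rests on the familiar use of Sard's theorem to obtain regularity for almost all right-hand sides (cf. [15]).

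**Lemma 7.** *There is a nowhere dense semialgebraic set $\Theta_0\subset Z$ with the following property. If $u\notin\Theta_0$ and $h$ is feasible in* (6.1), *then for small $t$ there are points $t\xi_t+O(t^2)\in D(t^2u)$ with $\xi_t\in C$ and $\xi_t\to h$.*

**Proof.** For each face $P$ of $C$ and each face $P'$ of $K$, consider the mapping

$$G(\xi,w,y)=y-Aw-Q(\xi)\quad\text{on}\quad\operatorname{ri}P\times X\times\operatorname{ri}P'.$$

Let $\Theta_0$ be the union of the sets of critical values of these finitely many mappings. It is semialgebraic and has measure zero by Sard's theorem.

For the given $u$ and $h$, we have $u=G(h,w,y)$ for suitable faces and suitable $w$ and $y$. At this point $G$ is a submersion. Hence it has a continuous right inverse $z\mapsto(\xi(z),w(z),y(z))$ on a closed ball about $u$, with $\xi(u)=h$. We have

$$\Phi\bigl(t\xi(z)+t^2w(z)\bigr)+t^2u=tA\xi(z)+t^2y(z)+t^2\bigl(u+e_t(z)-z\bigr),$$

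where $e_t$ is continuous and tends to zero uniformly. The first two terms on the right belong to $K$. By Brouwer's theorem, the last term vanishes at some $z_t$, and $z_t\to u$. Take $\xi_t=\xi(z_t)$. The lemma is proved.

**Theorem 5.** *Let* (A1) *and* (A2) *hold, and suppose that there is no Lagrange multiplier at $x_*$.*

*Then there is a nowhere dense semialgebraic set $\Theta\subset Z$ such that, for each $u\notin\Theta$, one of the following two statements holds for all choices of $x_\varepsilon\in\operatorname{Sol}(\varepsilon u)$:*

(i) $u\in\Sigma$, $\ -\infty<\psi(u)<0$, $\ v(\varepsilon u)\sim\psi(u)\,\varepsilon^{1/2}$, *and* $\|x_\varepsilon\|\asymp\varepsilon^{1/2}$;

(ii) $u\in\Omega$, $\ b(u)\ne0$, $\ v(\varepsilon u)\sim b(u)\,\varepsilon^{2/3}$, *and* $\|x_\varepsilon\|\asymp\varepsilon^{1/3}$.

**Proof.** The semialgebraic set $\Theta_1=\{u\in\Omega\mid b(u)=0\}$ has empty interior. Indeed, at an interior point Theorem 4 would give a $\nu\in\Lambda(h)$ with $\nu^2=0$, and then $\nu^1$ would be a Lagrange multiplier. By Theorem 3, statement (ii) holds on $\Omega\setminus\Theta_1$.

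By Farkas' lemma, there is an $h_0\in H_1$ with $\langle\ell,h_0\rangle<0$. Each point of $\Sigma$ has the form $y-Q(h)$ with $y\in M$ and $h\in C$. It is the limit of $y-Q(h+sh_0)$ as $s\to0+$. Hence the set $\Sigma^-=\{u\in\Sigma\mid\psi(u)<0\}$ is dense in $\Sigma$, and $\Theta_2=(\operatorname{cl}\Sigma)\setminus\Sigma^-$ is nowhere dense. Put $\Theta=\Theta_0\cup\Theta_1\cup\Theta_2$. It remains to prove (i) for $u\in\Sigma^-\setminus\Theta_0$.

Lemma 7 gives

$$\limsup\varepsilon^{-1/2}v(\varepsilon u)\le\psi(u)<0,$$

and (4.3) then shows that $\psi(u)$ is finite. Thus $f(x_\varepsilon)\le-\delta\varepsilon^{1/2}$ for some $\delta>0$ and all small $\varepsilon$. Since $f(x)=O(\|x\|)$, the ratio $\|x_\varepsilon\|/\varepsilon^{1/2}$ is bounded away from zero. On the other hand, (4.3) and (4.4) give

$$\delta\varepsilon^{1/2}\le O(\varepsilon^{2/3})+N\varepsilon\|u\|/\|x_\varepsilon\|,$$

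so this ratio is also bounded above. By Lemma 2 and the inequality $f(x_\varepsilon)<0$, every limit point of $\varepsilon^{-1/2}x_\varepsilon$ is feasible in (6.1). Therefore $\liminf\varepsilon^{-1/2}v(\varepsilon u)\ge\psi(u)$. The theorem is proved.

Under the hypotheses of Theorem 5, the second case always occurs if the equality constraints are regular or absent.

**Corollary 3.** *Let the hypotheses of Theorem 5 hold, and let $\operatorname{im}F'(0)=\mathbb R^l$. Then every $u=(0,u^g)$ with all components of $u^g$ positive belongs to $\Omega$, and $b(u)>0$.*

**Proof.** The surjectivity of $F'(0)$ implies that $u\in-\operatorname{int}M$. Suppose that this open set meets $\Sigma$. Then $Q(h)\in\operatorname{int}M$ for some $h\in C$. With $h_0$ as in the preceding proof, the vector $h+sh_0$ belongs to $C_2$ for small $s>0$ and satisfies $\langle\ell,h+sh_0\rangle<0$. This contradicts (4.1). Hence $-\operatorname{int}M\subset\Omega$.

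Since $D(\varepsilon u)\subset D(0)$, condition (A1) gives $v(\varepsilon u)\ge c\|x_\varepsilon\|^2$ for $x_\varepsilon\in\operatorname{Sol}(\varepsilon u)$. By Theorem 3, $b(u)>0$. The corollary is proved.

If a Lagrange multiplier exists, the term of order $\varepsilon^{1/2}$ is absent, and the term of order $\varepsilon^{2/3}$ can still be found in almost every direction.

**Proposition 1.** *Let* (A1) *and* (A2) *hold, and suppose that there is a Lagrange multiplier at $x_*$. Then $v(u)=O(\|u\|^{2/3})$, and for almost every $u\notin\Omega$,*

$$v(\varepsilon u)=\min\{b(u),0\}\,\varepsilon^{2/3}+o(\varepsilon^{2/3}).$$

**Proof.** Now $\ell$ is nonnegative on $H_1$, so Lemma 2 gives

$$v(u)\ge-O(\|x\|^2+\|u\|),\qquad x\in\operatorname{Sol}(u).\tag{6.2}$$

Together with (4.3), this proves the first assertion.

Almost every $u\notin\Omega$ belongs to $\Sigma\setminus\Theta_0$. For such $u$, Lemma 7 gives $v(\varepsilon u)\le O(\varepsilon)$. Combining this with Lemma 6(a), we obtain $\limsup\varepsilon^{-2/3}v(\varepsilon u)\le\min\{b(u),0\}$. Conversely, suppose that $\varepsilon_k^{-2/3}v(\varepsilon_ku)\to d$ and $\varepsilon_k^{-1/3}x_k\to h$, where $x_k\in\operatorname{Sol}(\varepsilon_ku)$. If $h\ne0$, then $d\ge b(u)$ by Lemma 6(b). If $h=0$, then $d\ge0$ by (6.2). The proposition is proved.

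When the coefficient of $\varepsilon^{2/3}$ vanishes, these results do not determine the exact order of $v(\varepsilon u)$. Our last example shows that $b$ can have either sign and that the set $\Theta$ in Theorem 5 cannot be omitted.

**Example 3.** Let $X=\mathbb R^2$, $f(x)=x_1^2-x_2$, $F(x)=x_1x_2$, and $g(x)=(x_2^2-x_1^3,\ -x_1)$. Both $D(0)$ and $C_2$ coincide with the ray spanned by $h=(1,0)$, and $R(h)=\{u\mid u_2\le1\}$. Hence (A1) and (A2) hold, although the first-order 2-regularity condition of [2] fails in the direction $h$. There is no Lagrange multiplier, and $\operatorname{cl}\Sigma=\{u\mid u_1\le0,\ u_2\le0\}$.

Take $u=(-1,s,0)$. The feasible points are given by $x_1>0$, $x_2=\varepsilon/x_1$, and $x_1^3-\varepsilon^2/x_1^2\ge\varepsilon s$. The left-hand side of the last inequality and the objective $x_1^2-\varepsilon/x_1$ both increase with $x_1$. Thus this inequality is active at the solution, and

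$$v(\varepsilon u)\sim\begin{cases}-|s|^{1/2}\,\varepsilon^{1/2},&s<0,\\ -\varepsilon^{3/5},&s=0,\\ (s-1)s^{-1/3}\,\varepsilon^{2/3},&s>0,\ s\ne1,\\ \varepsilon,&s=1.\end{cases}$$

The two exceptional values correspond to the boundary of $\Sigma$ ($s=0$) and to a zero of $b$ ($s=1$).
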